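# Minimax Regret of Reinforcement Learning with Nonlinear Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria such as max@k, risk measures and fairness scores are nonlinear in the distribution of what a policy produces. We determine the statistical cost of optimizing such criteria online, in a time-inhomogeneous MDP with $S$ states, $A$ actions and horizon $H$. Let the outcome of a rollout be any statistic computed with finite memory, and let $\mathcal U$ be any bounded class of test functions on outcomes. Over objectives that are Lipschitz in the distance defined by $\mathcal U$, the minimax regret in $T$ rollouts is
$$\widetilde\Theta\big(T\,\mathcal E_{\lceil T/(SAH)\rceil}(\mathcal U)\big),$$
where $\mathcal E_n(\mathcal U)$ is the error of the empirical distribution of $n$ independent samples. This holds for every class and every $T$, and requires no concavity. The main tool is a learner whose utility function may be changed adversarially before each rollout. The same learner solves max@k reinforcement learning without a generative model: over $T$ rounds of $K$ rollouts, with returns in $[0,1]$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{SAHT}\})$.

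## 1 Introduction

Reasoning models are often scored by the best of $K$ attempts. Poiani, Bernasconi and Celli (2026) began the theoretical study of this max@k criterion in MDPs. Given a generative model, they learn an $\epsilon$-optimal policy for a time-inhomogeneous MDP from $\widetilde O(KSAH^4/\epsilon^2+K^2S^2AH^3)$ transitions. They leave open the forward setting, in which the agent must explore.

Their question belongs to a larger one. Optimal rates for nonlinear objectives have mostly been obtained one criterion at a time. The general method, which estimates every transition distribution in total variation, costs at least an extra factor $\sqrt S$ in regret. What property of an objective determines how hard it is to learn?

We answer both questions. Our contributions are the following.

1. In Section 3, we give a learner for utilities that an adversary chooses from a possibly infinite class, after seeing all past data. Its analysis carries a chaining argument through the Bellman recursion with no loss in the horizon.
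2. In Section 4.2, we show that every class $\mathcal U$ has a Lipschitz objective with regret $\widetilde\Omega(T\mathcal E_n(\mathcal U))$, where $n=\lceil T/(SAH)\rceil$.
3. In Section 4.3, we prove our main result, a matching upper bound for every Lipschitz objective. It has no burn-in term.
4. In Section 4.4, we determine the minimax regret of online max@k. The upper bound holds for every monotone score of the $K$ returns. It removes both the generative model and the term $K^2S^2AH^3$ from the guarantee above.

Thus the classical theory of uniform convergence describes nonlinear reinforcement learning, once the sample size is divided by $SAH$. Two limits should be stated. Our general algorithm is not computationally efficient, although the max@k algorithm is. Our upper bounds apply to time-homogeneous MDPs, but we do not claim that they are tight there.

**Additional Related Works.** Concave functions of the occupancy measure are studied by Hazan et al. (2019), Brantley et al. (2020) and Mutti et al. (2023). Bastani et al. (2022) bound the regret for a broad family of risk measures, with suboptimal dependence on $S$. Sharp rates are known for CVaR (Wang et al., 2023; Chen, 2026), for entropic risk (Essakine and Vernade, 2026), and for estimating the return distribution of one policy (Rowland et al., 2024). Wu et al. (2021) consider adversarial linear preferences. The closest result is due to Chen and Zhang (2026), who learn policies for $M$ given rewards at a cost of $\log M$, without burn-in. They also use replayed policies and multiplicative weights. Their objectives are linear and finite in number.

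Several of our ingredients are borrowed. The union bound over update schedules is the "profile" argument of Zhang et al. (2024). Absorbing deviations into a quadratic term follows Liang et al. (2015), and chaining over value functions also appears in kernel RL (Hu and Simchi-Levi, 2026). Matching a target through a repeated game is due to Syed and Schapire (2007), and chained experts to Cesa-Bianchi and Lugosi (1999). Wang et al. (2020) simulate rollouts from stored transitions. Our lower bound combines a variant of the tree of Domingues et al. (2021) with the soft-covering idea of Wyner (1975).

## 2 Preliminaries

**Markov Decision Process.** Every rollout starts at a fixed state $s_1$ and lasts $H$ steps. We call $x=(h,s,a)$ a *triple*, and write $D=SAH$ for the number of triples. A visit to $x$ produces a label and a next state, $(o,s')\sim p_x$. The distributions $p_x$ are unknown. Labels come from a finite alphabet of any size. They may, for example, be random rewards or reward vectors.

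**Outcomes and Objectives.** A *monitor* is a finite set $\mathcal Y$ with an initial element $y_1$ and known updates $y_{h+1}=\chi_h(y_h,s_h,a_h,o_h)$. The *outcome* of a rollout is $Y=y_{H+1}$. Policies may be randomized and history-dependent, so mixtures of policies are policies. We write $\nu_\pi$ for the law of $Y$ under $\pi$, and $\nu f$ for the mean of $f$ under $\nu$. An *objective* is a known function $\rho:\Delta(\mathcal Y)\to\mathbb R$.

The outcome can be a return, or a vector of returns, on a fine grid. Functions of the occupancy measure are covered as follows. Add an absorbing state, entered at step $h$ with probability $1/(H-h+1)$, and let $Y$ be the triple at which this happens. Then $\nu_\pi$ is the normalized occupancy measure. The agent simulates the absorption itself, and continues in the real MDP as if it had not occurred.

**Test Functions.** For a bounded class $\mathcal U\subset\mathbb R^{\mathcal Y}$, let
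$$\|\nu-\nu'\|_{\mathcal U}=\sup_{u\in\mathcal U}|\nu u-\nu'u|,\qquad \mathcal E_n(\mathcal U)=\sup_{\nu\in\Delta(\mathcal Y)}\mathbb E\|\hat\nu_n-\nu\|_{\mathcal U},$$
where $\hat\nu_n$ is the empirical law of $n$ independent draws from $\nu$. An objective is *$\mathcal U$-Lipschitz* if $|\rho(\nu)-\rho(\nu')|\le\|\nu-\nu'\|_{\mathcal U}$ for all $\nu,\nu'$.

**Notation.** The letters $c,C$ denote positive universal constants. With a budget of $N$ rollouts and failure probability $\delta$, we put $\iota=\log(eDN|\mathcal Y|/\delta)$. In statements about expectations, $\delta=1/N$. A tilde hides powers of $\iota$.

## 3 Changing Utilities

In this section the learner receives a utility $v^k:\mathcal Y\to[-\frac12,\frac12]$ before rollout $k\le N$. The utility belongs to a known class $\mathcal V$ and may depend on the entire past. Section 3.1 introduces the structure we need from $\mathcal V$, and Section 3.2 gives the algorithm.

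### 3.1 On the Utility Class

**Definition 1 (Ladder).** The class $\mathcal V$ has a *$(\kappa,J)$-ladder* if each $v\in\mathcal V$ is assigned functions $-\frac12\le v_0\le\dots\le v_J\le v$ such that:

- **(L1)** $v-v_j\le2^{-j}$ for each $j$;
- **(L2)** the tuple $(v_0,\dots,v_j)$ takes at most $\exp(\kappa2^j)$ values as $v$ varies;
- **(L3)** $\sum_{j=0}^J2^j(v-v_j)^2\le2v^2+(J+1)2^{-J}$.

Inequalities between functions are pointwise. Every bounded class has a ladder after normalization and rescaling, with parameters determined by $\mathcal E_n$ (Lemma 3). The nondecreasing functions of a scalar return have one with polylogarithmic $\kappa$ (Appendix B.4).

### 3.2 Algorithm

**Data.** The learner keeps a count $m(x)$ for each triple and increments it at each visit. Let $m_0=\lceil9\iota\rceil$. If the new count is at most $m_0$, the rollout is *censored*: the learner ignores this transition and all later visits in the rollout. Otherwise it records the transition as sample number $m(x)$ of $x$. Censoring will allow us to simulate the learner in Section 4.3.

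For $\ell\ge1$, *batch $\ell$* of $x$ consists of the $m_\ell=m_02^{\ell-1}$ samples with numbers in $(m_\ell,2m_\ell]$. If $\ell$ is the last completed batch, let $\hat p_x$ be its empirical law and set
$$b(x)=\min\{1,\Gamma/m_\ell\},\qquad\Gamma=C\iota^3\kappa .$$
If no batch is complete, set $b(x)=1$. These quantities are updated between rollouts.

**Planning.** In the *optimistic model*, a visit to $x$ ends the rollout with utility $1$ with probability $b(x)$, and otherwise follows $\hat p_x$. For a terminal utility $g$, its optimal values are
$$\widetilde V^g_{H+1}(s,y)=g(y),\qquad \widetilde V^g_h(s,y)=\max_a\big\{b(x)+(1-b(x))\,\hat p_x\widetilde V^g_{h+1}\big\}.$$
Here $x=(h,s,a)$, and $\widetilde V^g_{h+1}$ is evaluated at $(s',\chi_h(y,s,a,o))$.

Let $\varphi(t)=t+t^2/4$ and $\epsilon_0=(J+3)2^{-J}$. Using the model available before rollout $k$, define
$$U_k(v)=\widetilde V_1^{\varphi(v_J)}(s_1,y_1)+\epsilon_0 .$$
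The learner plays the policy $\mu^k$ that is greedy for the terminal utility $\varphi(v^k_J)$. Write $\nu^k=\nu_{\mu^k}$.

**Theorem 1 (Learning with Changing Utilities).** *Suppose that $\mathcal V$ has a $(\kappa,J)$-ladder with $\kappa\ge\iota$ and $2\le J\le3\iota$. There are numbers $\beta_k\in[0,9]$, determined before rollout $k$, such that*
$$U_k(v^k)\le\nu^k\big(v^k+(v^k)^2\big)+\beta_k. \tag{1}$$
*With probability at least $1-\delta$, both*
$$\sup_\pi\nu_\pi v\le U_k(v)\quad\text{for all }k\text{ and all }v\in\mathcal V, \tag{2}$$
$$\sum_{k\le N}\beta_k\le C\big(\iota^4\kappa D+\iota N2^{-J}\big). \tag{3}$$

**Technical Remarks.** A union bound over one fine net of utilities would lose powers of the accuracy. We instead follow the optimal values of $v_0,\dots,v_J$ together. Under a policy optimal for $v_J$, the difference between the values of $v_J$ and $v_j$ is a nonnegative submartingale. Its variance, summed over all steps, is therefore bounded by its terminal square. A single convex potential uses these variances to pay for the estimation errors at every scale.

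## 4 Learning

We first define regret. We then give the lower bound and the matching algorithm, and finally return to max@k.

### 4.1 Regret Framework

Before rollout $t\le T$, the agent chooses a policy $\pi_t$ from its past observations. It has no generative model. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\rho^\star-\rho(\nu_{\pi_t})\big),\qquad\rho^\star=\sup_\pi\rho(\nu_\pi).$$
Each randomized policy is evaluated separately, so it is not enough that the average of the laws $\nu_{\pi_t}$ be good. In Sections 4.2 and 4.3 we take $N=T$ and $n=\lceil T/D\rceil$.

### 4.2 Lower Bound

**Theorem 2 (Lower Bound for Every Class).** *Let $S\ge8$, $A\ge2$ and $H\ge2\log_2S$. For every $\mathcal Y$, $\mathcal U$ and $T$, there are a monitor and a $\mathcal U$-Lipschitz objective such that every algorithm satisfies, on some MDP,*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,\iota^{-2}\,T\,\mathcal E_n(\mathcal U).$$

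In the hard instances, one step emits a label in $\mathcal Y$ with an unknown law, and the monitor records it. The objective is a maximum of affine functions. The theorem concerns the hardest objective for each class, and particular objectives can be easier.

### 4.3 Algorithm

The agent runs the learner of Section 3 *in simulation*, for $\lceil T/16\rceil$ rollouts. When the learner needs sample number $i$ of $x$, it receives the transition from the $i$-th real visit to $x$. If that visit has not occurred, the agent gives up and plays arbitrarily. We will show that this is unlikely.

The class $\mathcal V$ is a rescaled symmetric convex hull of $\mathcal U$. Simulated rollouts are grouped into *blocks*. A block ends after a rollout that is censored, completes a batch, or exhausts the simulation budget. The function $U_k=U$ is thus constant within a block. Each block has three stages.

1. **Choose a target.** Maximize $\rho(q)$ over all laws $q$ with $qv\le U(v)$ for every $v\in\mathcal V$. If there is no such law, choose any $q$.
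2. **Match it in simulation.** Choose the utilities $v^k$ by exponential weights, favoring tests on which the simulated outcomes fall short of $q$. Appendix B.3 gives the rule.
3. **Play.** If the block had $R$ simulated rollouts, play the uniform mixture of their policies for $16R$ real rollouts, stopping at time $T$.

**Theorem 3 (Upper Bound).** *For every monitor, every bounded class $\mathcal U$, every $\mathcal U$-Lipschitz objective and every $T\ge1$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\,\iota^7\,T\,\mathcal E_n(\mathcal U).$$

**Results.** Theorems 2 and 3 match up to logarithmic factors. Standard estimates of $\mathcal E_n$ give the following upper bounds.

| Test functions | The objective is Lipschitz in | Regret, up to logarithms |
|---|---|---|
| $M$ functions bounded by $1$ | $M$ expectations, in the maximum norm | $\sqrt{DT\log(2M)}$ |
| Events of VC dimension $w$ | their probabilities, such as a distribution function | $\sqrt{wDT}$ |
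| RKHS unit ball, kernel bounded by $1$ | maximum mean discrepancy | $\sqrt{DT}$ |
| $1$-Lipschitz functions on $[0,1]^d$, $d\le2$ | Wasserstein distance | $\sqrt{DT}$ |
| The same, for fixed $d\ge3$ | Wasserstein distance | $D^{1/d}T^{1-1/d}$ |

The rate $\sqrt{DT}$ is that of ordinary expected-return RL. On sufficiently fine grids, Wasserstein-Lipschitz objectives of a vector return are therefore as easy as ordinary RL exactly when the dimension is at most two.

**Technical Remarks.** The objective is used only to select the target, which is why concavity plays no role. The individual policies $\mu^k$ may have poor objective values. Simulation lets the agent assemble their mixture before playing it, and playing the mixture supplies the transitions for later simulations.

### 4.4 The max@k Criterion

Let the outcome be the return, on a finite grid $\mathcal Y\subset[0,1]$ containing $0$ and $1$. A *round* consists of $K$ rollouts, and a policy may adapt across them. Its value is $V^\pi=\mathbb E_\pi\Phi(Y_1,\dots,Y_K)$, where $\Phi:\mathcal Y^K\to[0,1]$ is known and nondecreasing in each coordinate. The regret over $T$ rounds is $\sum_t(V^\star-V^{\pi_t})$, and now $N=KT$.

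**Theorem 4 (Online max@k).** *For every such $\Phi$, some algorithm has expected regret at most $C\iota^3\sqrt{SAHT}$. For $\Phi=\max$, it runs in time polynomial in $D,K,T,|\mathcal Y|$. Under the conditions on $S,A,H$ in Theorem 2, every algorithm for $\Phi=\max$ has expected regret at least $c\min\{T,\sqrt{SAHT}\}$ on some MDP.*

**Results.** Treating a round as one episode of length $KH$ and applying a standard time-inhomogeneous bound would cost an extra $\sqrt K$. Theorem 1 avoids this because the continuation value after a rollout is a monotone utility, which is allowed to depend on the same data.

In the normalization of Poiani et al., each reward lies in $[0,1]$. Rounding rewards to multiples of $1/T$ and rescaling gives regret $\widetilde O(\sqrt{SAH^3T})$. To obtain a PAC guarantee, output the policy of a uniformly random round, repeat $O(\log(1/\delta))$ times, and keep the candidate that does best on fresh rounds. This gives an $\epsilon$-optimal policy at $s_1$ from $\widetilde O(KSAH^4/\epsilon^2)$ forward transitions, for every $\epsilon\in(0,H]$.

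## A Proofs of Section 3: Changing Utilities

**Proof roadmap.** We define a convex potential $\Psi$. Lemma 1 shows that Jensen's inequality for $\Psi$ nearly survives when one side uses a distribution and the other uses its empirical version. Lemma 2 relates $\Psi$ to the Bellman equation. Applied to the true values, these lemmas give optimism. Applied to the optimistic values, they give the guarantee for the greedy policy.

### A.1 The Potential

Let $\mathcal B$ be the convex set of $t\in\mathbb R^{J+1}$ with $-1\le t_0\le\dots\le t_J\le1$ and $t_J-t_j\le2^{1-j}$ for all $j$. Define
$$Q(t)=t_J^2+\sum_{j=0}^J2^j(t_J-t_j)^2,\qquad\Psi(t)=t_J+\tfrac1{32}Q(t).$$
On $\mathcal B$ we have $Q\le9$, so $-1\le t_J\le\Psi(t)\le2$.

A *$\kappa$-family* on a finite set $\Omega$ is a set $\mathcal F$ of maps $f=(f_0,\dots,f_J):\Omega\to\mathcal B$ in which the prefix $(f_0,\dots,f_j)$ takes at most $\exp(\kappa2^j)$ values. For two laws $p,\hat p$ on $\Omega$, its *defect* is
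$$\xi=\max_{f\in\mathcal F}\max\big\{0,\ \Psi(pf)-\hat p\,\Psi(f),\ \Psi(\hat pf)-p\,\Psi(f)\big\}.$$

**Lemma 1 (Empirical Jensen Inequality).** *Fix a $\kappa$-family, and let $\hat p$ be the empirical law of $m$ independent draws from $p$. For $z\ge0$, with probability at least $1-e^{-z}$,*
$$m\xi\le300J^3(\kappa+3+z).$$

*Proof.* For $w\in\mathbb R^{J+1}$, write $\Delta_j(w)=w_j-w_{j-1}$, with $w_{-1}=0$. For $t\in\mathcal B$,
$$\sum_j2^j\Delta_j(w)^2\le6Q(w),\qquad|\nabla\Psi(t)\cdot w|\le J\sum_j|\Delta_j(w)|. \tag{4}$$
The first bound follows from $\Delta_j(w)^2\le2(w_J-w_{j-1})^2+2(w_J-w_j)^2$. For the second, $\nabla\Psi(t)\cdot w$ is a combination of $w_J$ and the differences $w_J-w_j$. The absolute coefficients sum to at most $1+(1+2J)/16\le J$.

Put $X_j=\Delta_j(f)-p\Delta_j(f)$ and $\theta_j=2^j/(192J)$. Since $|X_j|\le2^{2-j}$, we have $|\theta_jX_j|\le\frac12$. The inequalities $e^{a-a^2}\le1+a$ and $e^a\le1+a+a^2$, valid for $|a|\le\frac12$, give
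$$p\,e^{\pm\theta_jX_j-\theta_j^2X_j^2}\le1,\qquad p\,e^{\pm\theta_jX_j}\le e^{\theta_j^2\,pX_j^2}.$$
Apply Markov's inequality to the products over the $m$ draws, at level $\exp(2^j(\kappa+3+z))$. There are at most $e^{\kappa2^j}$ functions $X_j$, and $\sum_j4e^{-2^j(3+z)}\le e^{-z}$. So, with probability at least $1-e^{-z}$, all of them satisfy
$$|\hat pX_j|\le\theta_j\min\{pX_j^2,\hat pX_j^2\}+192J(\kappa+3+z)/m. \tag{5}$$

Let $(P,P')$ be either $(p,\hat p)$ or $(\hat p,p)$. In both cases the minimum in (5) is at most $P'[\Delta_j(f-Pf)^2]$. In the second case this holds because a variance is the smallest mean square deviation. As $\Psi$ is quadratic,
$$P'\Psi(f)-\Psi(Pf)=\nabla\Psi(Pf)\cdot(P'f-Pf)+\tfrac1{32}P'Q(f-Pf).$$
By (4) and (5), the first term on the right has absolute value at most
$$\tfrac1{32}P'Q(f-Pf)+192J^2(J+1)(\kappa+3+z)/m.$$
The quadratic terms cancel, and $192(J+1)\le300J$. ∎

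**Lemma 2 (Bellman Step).** *Consider a model with transitions $P_x$ and termination probabilities $b(x)$, as in Section 3.2. Let $(g_0,\dots,g_J):\mathcal Y\to\mathcal B$, and let $F_h$ be the tuple of optimal value functions for these terminal utilities. Then $F_h$ takes values in $\mathcal B$. If $a$ is greedy for $g_J$ at $(h,s,y)$ and $x=(h,s,a)$, then*
$$\Psi(F_h(s,y))\le\Psi(P_xF_{h+1})+3b(x).$$

*Proof.* The Bellman operator is monotone, is nonexpansive in the maximum norm, and preserves $[-1,1]$. This proves the first claim.

Let $t=F_h(s,y)$, $\bar t=P_xF_{h+1}$ and $b=b(x)$. Then $t_J=b+(1-b)\bar t_J$, while $t_j\ge b+(1-b)\bar t_j$ for every $j$. Hence $0\le t_J-t_j\le\bar t_J-\bar t_j$ and $0\le t_J-\bar t_J\le2b$. It follows that $\Psi(t)\le\Psi(\bar t)+2b(1+\frac1{16})$. ∎

### A.2 Proof of Theorem 1

We realize the recorded samples as entries of independent infinite i.i.d. sequences, one for each triple. A triple completes at most $\Lambda=\lceil\log_2(2N)\rceil$ batches. Put $\kappa'=\kappa+\log(|\mathcal Y|(D\Lambda+1))\le C\kappa$.

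For $v\in\mathcal V$, let $F_h$ be the tuple of true optimal values for $(v_0,\dots,v_J)$. Let $\widetilde F_h$ be the tuple of optimistic values for $(\varphi(v_0),\dots,\varphi(v_J))$, and let $\widetilde V_h$ be its last coordinate. On $[-\frac12,\frac12]$, the map $\varphi$ is increasing and $\frac54$-Lipschitz, with $\varphi(0)=0$. Thus Lemma 2 applies to both tuples, with $b=0$ for the true model.

**Step 1: Terminal Values.** By (L1), $v^2\le v_J^2+2^{-J}$. Together with (L3), this gives $Q(F_{H+1})\le3v_J^2+\epsilon_0$. Also $Q(\widetilde F_{H+1})\le\frac{25}{16}Q(F_{H+1})$. Since $t+t^2$ increases on $[-\frac12,\frac12]$,
$$\Psi(F_{H+1})\le\varphi(v_J)+\epsilon_0/2,\qquad\Psi(\widetilde F_{H+1})\le v+v^2+\epsilon_0. \tag{6}$$

**Step 2: Optimism.** Fix $x=(h,s,a)$. As $v$ and $y$ vary, the maps $(o,s')\mapsto F_{h+1}(s',\chi_h(y,s,a,o))$ form a nonrandom $\kappa'$-family. By Lemma 1 and the choice of $\Gamma$, with probability at least $1-\delta/3$, its defect for batch $\ell$ is at most $\Gamma/(4m_\ell)$, for all $x$ and all $\ell\le\Lambda$.

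On this event we show that $\Psi(F_h)\le\widetilde V_h+\epsilon_0/2$, by backward induction from (6). Note that $\Psi(F_h)\le\frac34$ everywhere, because true values are at most $\frac12$ and $Q(F_h)\le\frac94$.

Take the action that is greedy for $v_J$ in the true model. If $b(x)=1$, then $\widetilde V_h=1$ and the claim holds. Otherwise, put $\psi=\hat p_x\Psi(F_{h+1})\le\frac34$. Lemma 2 and the defect bound give $\Psi(F_h)\le\psi+b(x)/4$. The induction hypothesis gives
$$\widetilde V_h\ge b(x)+(1-b(x))(\psi-\epsilon_0/2)\ge\psi+b(x)/4-\epsilon_0/2.$$
This completes the induction. Since $v\le v_J+\epsilon_0/2$ and $t_J\le\Psi(t)$, we obtain (2).

**Step 3: The Greedy Policy.** Form the family of Step 2 with the optimistic tuples $\widetilde F_{h+1}$ of rollout $k$. Let $\xi_k(x)$ be its defect for $p_x$ and the current $\hat p_x$, or zero if $x$ has no completed batch. Set $e_k(x)=3b(x)+\xi_k(x)$. For the action chosen by $\mu^k$,
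$$\Psi(\widetilde F_h)\le p_x\Psi(\widetilde F_{h+1})+e_k(x).$$
If $x$ has a completed batch, this follows from Lemma 2. Otherwise it holds because $e_k(x)=3$ and $\Psi\in[-1,2]$.

Along a true rollout $x_1,\dots,x_H$ of $\mu^k$, the process $\Psi(\widetilde F_h)+\sum_{h'<h}e_k(x_{h'})$ is therefore a submartingale. Stop it at the first $h$ with $\sum_{h'\le h}e_k(x_{h'})\ge3$, or at $H+1$ if there is none. This is a stopping time, since $\mu^k$ is deterministic.

Let $Z_k=\min\{3,\sum_he_k(x_h)\}$. The stopped value is at most $\Psi(\widetilde F_{H+1})+2Z_k$. Optional stopping and (6) give (1), with
$$\beta_k=2\epsilon_0+2\,\mathbb E[Z_k\mid\text{past},v^k]\le9.$$

**Step 4: The Total Defect.** The optimistic values depend on the counts, which depend on all the data. We remove this dependence with a union bound.

A *schedule* is a sequence of triples in which each appears at most $\Lambda$ times. It represents an order of batch completions. There are at most $(D+1)^{D\Lambda}$ schedules. Fix one. Each of its at most $D\Lambda+1$ prefixes defines an optimistic model from the sample sequences.

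For $x=(h,s,a)$, take the union of the families of Step 3 over these models. This is a $\kappa'$-family, and it depends only on samples from steps after $h$. Let $\Xi_{x,\ell}$ be $m_\ell$ times its defect for batch $\ell$ of $x$, and put
$$X_{x,\ell}=\big(\Xi_{x,\ell}/(300J^3)-\kappa'-3\big)_+ .$$
Given the samples from later steps, the variables $X_{x,\ell}$ at step $h$ are independent. Each satisfies $\mathbb Ee^{X_{x,\ell}/2}\le2$ conditionally, by Lemma 1. Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb E\exp(\frac12\sum_{x,\ell}X_{x,\ell})\le2^{D\Lambda}$.

By Markov's inequality and a union bound, with probability at least $1-\delta/3$, every schedule has $\sum X_{x,\ell}\le2D\Lambda\log(2D+2)+2\log(3/\delta)$. In particular, the realized schedule satisfies
$$\sum_{x,\ell}\Xi_{x,\ell}\le C\iota^4\kappa D.$$

**Step 5: Summation.** At most $Dm_0$ rollouts are censored, and each has $Z_k\le3$. In the other rollouts every visit is counted. A triple has at most $2m_0$ counted visits before its first batch is in use. It has at most $2m_\ell$ while batch $\ell$ is in use, and during that time $e_k(x)\le(3\Gamma+\Xi_{x,\ell})/m_\ell$. Hence
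$$\sum_kZ_k\le9Dm_0+\sum_{x,\ell}(6\Gamma+2\Xi_{x,\ell})\le C\iota^4\kappa D.$$
Lemma 5(a), applied to $Z_k/3$ with failure probability $\delta/3$, gives (3). ∎

## B Proofs of Section 4: Learning

### B.1 From Estimation Error to Ladders

Fix $z_0\in\mathcal Y$. Subtracting $u(z_0)$ from each $u$ and taking the closed symmetric convex hull leaves the distance unchanged. If the result is $\{0\}$, there is nothing to prove. Otherwise we rescale $\mathcal U$ and $\rho$ together. We may thus assume that $\mathcal U$ is compact, convex and symmetric, that every $u$ vanishes at $z_0$, and that $\max_u\|u\|_\infty=1$.

A *$(d,\gamma)$-cube*, with $\gamma>0$, is a set of $d$ outcomes on which $\mathcal U$ realizes every vector in $\{\pm\gamma\}^d$. Define
$$r_n=\max\{\gamma\sqrt{d/n}:\ d\le n\text{ and a }(d,\gamma)\text{-cube exists}\}.$$
A $(1,1)$-cube exists, so $r_n\ge n^{-1/2}$.

**Lemma 3 (Cubes, Nets and Ladders).** *Let $c_0$ be the constant in Lemma 4.*

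*(a) Suppose that $r_n\le c_0/4$. There is an integer $2\le J\le\log_2n$ such that $\lambda=2^{-J/2}$ lies in $[r_n,Cr_n]$ and the following holds with $\kappa=C\iota^2n\lambda^2$. Each $u\in\mathcal U$ has approximations $u_0,\dots,u_J\in\mathcal U$ with $\|u-u_j\|_\infty\le2^{-j/2}$, and $(u_0,\dots,u_j)$ takes at most $e^{\kappa2^j}$ values. Moreover, $\mathcal V=\frac\lambda2\mathcal U$ has a $(\kappa,J)$-ladder.*

*(b) In all cases, $c\,r_n\le\mathcal E_n(\mathcal U)\le C\iota^2r_n$.*

*Proof.* (a) Suppose that $d$ points are $\gamma$-shattered, with witnesses $u_\sigma$. On these points, $(u_\sigma-u_{-\sigma})/2\in\mathcal U$ has signs $\sigma$ and magnitudes at least $\gamma$. The support function of the restriction of $\mathcal U$ is therefore at least $\gamma\|\cdot\|_1$. By convex separation, the points form a $(d,\gamma)$-cube. If $\gamma>r_n$, then $d<n$, because subsets of cubes are cubes. In that case $d\le nr_n^2/\gamma^2$.

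Let $J$ be the largest integer with $c_02^{-J/2}\ge2r_n$. For $j\le J$, Lemma 4 gives a $2^{-j/2}$-net whose log-size is at most $C\iota^2n\lambda^22^j$. Let $u_j$ be a nearest point of this net. Summing the log-sizes bounds the number of tuples.

For $v=\lambda u/2$, put
$$v_j=\tfrac\lambda2\max_{i\le j}\big(u_i-2^{-i/2}\big).$$
These functions increase with $j$ and are at least $-\lambda\ge-\frac12$. They satisfy $0\le v-v_j\le\lambda2^{-j/2}\le2^{-j}$, which gives (L1) and (L3). Property (L2) is inherited from the nets.

(b) Take a cube $z_1,\dots,z_d$ attaining $r_n$. Let $\nu$ give mass $1/(2d)$ to each of its points and mass $\frac12$ to $z_0$. Then $\|\hat\nu_n-\nu\|_{\mathcal U}\ge\gamma\sum_{i=1}^d|\hat\nu_n(z_i)-\nu(z_i)|$. Since $d\le n$, the second and fourth binomial moments show that each summand has mean at least $c/\sqrt{nd}$. This proves the lower bound.

The upper bound is trivial if $r_n>c_0/4$. Otherwise, set $u_{-1}=0$ and
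$$\mathcal D_j=\{u_j-u_{j-1}:u\in\mathcal U\}.$$
This set has at most $e^{\kappa2^j}$ elements, each bounded by $\gamma_j=3\cdot2^{-j/2}$. Hoeffding's maximal inequality gives
$$\mathcal E_n(\mathcal U)\le2\lambda+\sum_{j=0}^J\gamma_j\sqrt{2\kappa2^j/n}\le C\iota^2\lambda. \qquad∎$$

### B.2 Proof of Theorem 2

**Step 1: Instance Construction.** Take a binary tree of depth $\lfloor\log_2S\rfloor-1$ and one absorbing state. The agent descends the tree deterministically. At a leaf and before step $H$, the first action waits. Every other triple at a leaf is an *arm*: it emits a label in $\mathcal Y$ and leads to the absorbing state. All other labels are blank, and the monitor records the nonblank label.

Each rollout pulls exactly one arm. The number $L$ of reachable arms satisfies $L\ge\frac S4\cdot\frac A2\cdot\frac H2=D/16$ and $L\ge8$.

Take a $(d,\gamma)$-cube $z_1,\dots,z_d$ attaining $r_n$. Put $k=\lfloor4T/L\rfloor\le64n$ and $\epsilon=2^{-11}\sqrt{d/n}$, so that $k\epsilon^2\le2^{-16}d$. For $\sigma\in\{\pm1\}^d\cup\{0\}$, let $P_\sigma$ be the law of $(I,B)$, where $I$ is uniform on $[d]$ and $B$ is a sign with conditional mean $\epsilon\sigma_I$. An arm of type $\sigma$ emits $z_I$ if $B=1$, and $z_0$ otherwise. Call this law $\nu_\sigma$.

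**Step 2: Two Codebooks.** We claim that there are lists $\mathcal C_0,\mathcal C_1$ of sign vectors with two properties:

- $\langle\sigma,\tau\rangle\le d/2$ for all $\sigma\in\mathcal C_0$ and $\tau\in\mathcal C_1$;
- the averages $\bar P_0,\bar P_1$ of $P_\sigma^{\otimes k}$ over the two lists are within total variation distance $\frac14$.

The density of $P_\sigma^{\otimes k}$ with respect to $P_0^{\otimes k}$ has second moment $(1+\epsilon^2)^k\le e^{k\epsilon^2}$. If $d<512$, take $\mathcal C_0=\{-\mathbf 1\}$ and $\mathcal C_1=\{\mathbf 1\}$. The distance is then at most $(e^{k\epsilon^2}-1)^{1/2}<\frac14$.

If $d\ge512$, draw $M=\lceil e^{d/32}\rceil$ independent uniform vectors for each list. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-d/8}\le4e^{-d/16}$. By Cauchy–Schwarz,
$$\mathbb E\|\bar P_i-\mathbb E\bar P_i\|_1\le(e^{k\epsilon^2}/M)^{1/2}\le e^{-4}.$$
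Since $\mathbb E\bar P_0=\mathbb E\bar P_1$, the second property fails with probability at most $4e^{-4}$. Hence suitable lists exist.

**Step 3: The Objective.** For $\tau\in\mathcal C_1$, choose $u_\tau\in\mathcal U$ equal to $\gamma\tau$ on the cube. The objective
$$\rho(\nu)=\max_{\tau\in\mathcal C_1}(\nu-\nu_0)u_\tau$$
is $\mathcal U$-Lipschitz, and $(\nu_\sigma-\nu_0)u_\tau=\gamma\epsilon\langle\sigma,\tau\rangle/(2d)$.

Suppose that arm $i$ has a type in $\mathcal C_1$ and all other arms have types in $\mathcal C_0$. Then $\rho^\star\ge\gamma\epsilon/2$. A policy that pulls $i$ with probability $w$ has value at most $\gamma\epsilon(1+w)/4$. The expected regret is thus at least $\frac{\gamma\epsilon}4\mathbb E[T-N_i]$, where $N_i$ counts the pulls of $i$.

**Step 4: Change of Measure.** Under $\mathbb P_0$, draw all types independently and uniformly from $\mathcal C_0$. Some arm $i$ has $\mathbb E_0N_i\le T/L$, so $\mathbb P_0(N_i\le k)\ge\frac34$. Under $\mathbb P_i$, draw the type of this arm from $\mathcal C_1$ instead.

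The event $\{N_i\le k\}$ depends on arm $i$ only through its first $k$ labels. By Step 2, it has $\mathbb P_i$-probability at least $\frac12$. Since $k\le T/2$, some choice of types gives expected regret at least $\gamma\epsilon T/16=2^{-15}Tr_n$. Lemma 3(b) completes the proof. ∎

### B.3 Proof of Theorem 3

After normalization, the regret is at most $2T$. By Lemma 3(b), we may therefore assume that $r_n\le c_0/4$. Then $n\ge2$, so $nD\le2T$. Take $J,\lambda,\kappa,\mathcal V$ and the sets $\mathcal D_j$ from Lemma 3 and its proof.

**Step 1: Choosing the Utilities.** Consider a block with target $q$. Before simulated rollout $k$, give each $f\in\mathcal D_j$ a weight proportional to
$$\exp\Big(\theta_j\sum_{k'<k}\big(qf-f(Y^{k'})\big)\Big),\qquad\theta_j=\lambda2^j.$$
The sum runs over the earlier rollouts of the block. None of them is censored, so their outcomes $Y^{k'}$ are known. Let $f_j^k$ be the weighted average of $\mathcal D_j$, and set
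$$u^k=\frac1{2(J+1)}\sum_{j=0}^Jf^k_j,\qquad v^k=\frac\lambda2u^k.$$
Since $\mathcal D_j\subset2\mathcal U$, we have $u^k\in\mathcal U$ and $v^k\in\mathcal V$.

**Step 2: The Simulation Has Enough Data.** For each $x$, draw in advance the i.i.d. sequence of transitions returned by its real visits. The *ideal simulation* reads these sequences whether or not the real agent has seen the entries. It completes censored rollouts with independent draws. It reads each entry at most once, and its decisions depend only on entries already read. It is therefore a genuine interaction with the MDP, and Theorem 1 applies to it.

Apply Lemma 5(a) with $z=3\iota$ to the visits to each triple. We use its upper bound on visits for the ideal simulation, and its lower bound for the real interaction, each in its own filtration. The total failure probability is at most $2De^{-3\iota}\le\delta/2$.

Outside this failure event, suppose that the actual and ideal simulations agree up to the start of a block. Let $w(x)$ be the sum, over earlier simulated rollouts, of the probability that $\mu^k$ visits $x$. Then $m(x)\le2w(x)+z$. The corresponding sum for the real rollouts is $16w(x)$. So the number of real visits is at least
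$$8w(x)-z\ge4m(x)-5z.$$
If $m(x)\ge m_0$, this is at least $2m(x)$. That suffices, because the count can at most double before the block ends. If $m(x)<m_0$, a visit to $x$ ends the block without reading a sample of $x$. By induction, the two simulations agree throughout.

**Step 3: Matching the Target.** We work in the ideal simulation, on the event that (2) and (3) hold. Consider a block of length $R$. All sums over $k$ in this step run over that block.

At level $j$, apply Lemma 6 to the gains $qf-f(Y^k)\in[-2\gamma_j,2\gamma_j]$. Then use Lemma 5(b), with $\theta=\theta_j$ and $z=\kappa2^j+C\iota$, to replace outcomes by their conditional means. We do this for every $f\in\mathcal D_j$ and for the predictable sequence $f_j^k$. Since $\theta_j\gamma_j^2=9\lambda$ and $\kappa\ge\iota$, we get
$$\max_{f\in\mathcal D_j}\sum_k(q-\nu^k)f\le\sum_k(q-\nu^k)f_j^k+C\big(\kappa/\lambda+\lambda R\big). \tag{7}$$
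By a union bound, (7) holds for all levels and blocks with probability at least $1-\delta/2$.

By (2), every $\nu_\pi$ is a feasible target. Hence $\rho(q)\ge\rho^\star$ and $qv^k\le U_k(v^k)$. Inequality (1) now gives
$$(q-\nu^k)u^k\le\lambda/2+2\beta_k/\lambda.$$
Each $u\in\mathcal U$ is a sum of one element from each $\mathcal D_j$ and a remainder bounded by $\lambda$. Sum (7) over $j$, and write $\bar\nu=R^{-1}\sum_k\nu^k$. We obtain
$$R\,\|q-\bar\nu\|_{\mathcal U}\le C\iota\Big(\lambda R+\frac{\kappa+\sum_k\beta_k}{\lambda}\Big). \tag{8}$$

**Step 4: Putting Everything Together.** The mixture played after the block has outcome law $\bar\nu$. Each of its at most $16R$ rollouts has regret at most $\rho(q)-\rho(\bar\nu)\le\|q-\bar\nu\|_{\mathcal U}$.

There are at most $D(m_0+\Lambda)+1\le C\iota D$ blocks. Summing (8), and using (3) with $2^{-J}=\lambda^2$, gives
$$\mathrm{Reg}_T\le C\big(\iota^2\lambda T+\iota^5\kappa D/\lambda\big)\le C\iota^7\lambda T.$$
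The last step uses $\kappa D\le C\iota^2\lambda^2T$. Finally, $\lambda\le C\mathcal E_n(\mathcal U)$ by Lemma 3. The total failure probability is at most $2\delta$, and halving $\delta$ proves the theorem. ∎

### B.4 Proof of Theorem 4

**Step 1: A Ladder for Monotone Utilities.** Let $\mathcal V$ consist of all nondecreasing $v:\mathcal Y\to[-\frac12,\frac12]$, and put $J=\lceil\log_2N\rceil+2$. Cut $[-\frac12,\frac12]$ into $2J$ intervals at $0$ and at $\pm2^{-i}$ for $2\le i\le J$. The level-$j$ grid divides each interval into $2^j$ equal parts.

Let $v_j$ be $v$ rounded down to this grid. Then $v-v_j\le2^{-j}\max\{|v|,2^{-J}\}$, which gives (L1) and (L3). The grids are nested, so $v_j$ determines $v_0,\dots,v_{j-1}$. In turn, $v_j$ is determined by the first outcome, if any, at which it reaches each grid value. It thus takes at most $(|\mathcal Y|+1)^{2J2^j}$ values, and (L2) holds with $\kappa=C\iota^2$.

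With $\delta=1/N$, Theorem 1 gives $\mathbb E\sum_k\beta_k\le C\iota^6D$. Rounding down is monotone and upper semicontinuous, so each $U_k$ has both properties. Also $U_k(v)\ge0$ whenever $v\ge0$.

**Step 2: The Algorithm.** Fix $\lambda\in(0,\frac14]$, and let $U$ be the learner's current function at the start of a round. Put $W_{K+1}=\Phi$. For $g\in\mathcal Y^{i-1}$, define
$$W_i(g)=\max\Big\{w\in[0,1]:\ U\big(\lambda(W_{i+1}(g,\cdot)-w)\big)\ge0\Big\}.$$
By Step 1 and backward induction, the maximum exists and $W_i$ is nondecreasing. In particular, all arguments of $U$ lie in $\mathcal V$.

In rollout $i$, after observing returns $g$, give the learner the utility $\lambda(W_{i+1}(g,\cdot)-W_i(g))$. Once a batch is completed, use the utility $0$ for the rest of the round.

For $\Phi=\max$, the function $W_i$ depends only on the best return so far. Each maximization over $w$ involves polynomially many rounding breakpoints, and $U$ is evaluated by backward induction. The running time is therefore polynomial.

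**Step 3: Upper Bound.** The optimal continuation values satisfy $W_{K+1}^\star=\Phi$ and $W_i^\star(g)=\sup_\pi\nu_\pi W_{i+1}^\star(g,\cdot)$. On the event (2), induction shows that $w=W_i^\star(g)$ is feasible above. Hence $W_1\ge V^\star$.

Evaluate the $W_i$ along the round, and let $\tau\le K$ be the number of rollouts run with the initial model. All expectations below are conditional on the relevant past. For $i\le\tau$, put $X=W_{i+1}-W_i$. Inequality (1) gives $\mathbb E[\lambda X+\lambda^2X^2]\ge-\beta$, where $\beta$ is the error term of this rollout. Since $e^{4\lambda X}\ge(1+2\lambda X)^2$ and $e^{4\lambda W_i}\le3$,
$$e^{4\lambda W_i}\le\mathbb E\,e^{4\lambda W_{i+1}}+12\beta.$$
Apply optional stopping at $\tau$, and use $1+a\le e^a\le1+a+a^2$ on $[0,1]$. As $W_{\tau+1}=\Phi$ when $\tau=K$, we obtain
$$W_1\le V^{\pi_t}+\mathbb P(\tau<K)+4\lambda+\frac3\lambda\,\mathbb E\sum_{k\text{ in round }t}\beta_k.$$
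At most $D\Lambda$ rounds have $\tau<K$, and failure of (2) costs at most $T\delta\le1$. The expected regret is thus at most $4\lambda T+C\iota^6D/\lambda$. Take $\lambda=\iota^3\sqrt{D/T}$ if this is at most $\frac14$. Otherwise the trivial bound $T$ suffices.

**Step 4: Lower Bound.** Use the tree of Appendix B.2, with Bernoulli returns. Under $\mathbb P_0$, all arms have mean $p=1/(4K)$. Choose an arm $i$ with $\mathbb E_0N_i\le KT/L$. Under $\mathbb P_i$, raise its mean to $p'=(1+\epsilon)p$, where $\epsilon=\min\{1,\frac14\sqrt{L/T}\}$.

The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le2\epsilon^2p\,KT/L\le\frac1{32}$. By Pinsker's inequality and $L\ge8$, we have $\mathbb E_iN_i\le KT/4$.

Fix a round and the random seed of its policy. Let $a$ be the number of times the policy pulls $i$ when all returns are zero. Under $\mathbb P_i$, its suboptimality is
$$(1-p')^a(1-p)^{K-a}-(1-p')^K\ge(K-a)(p'-p)(1-p')^{K-1}\ge\frac\epsilon8\Big(1-\frac aK\Big).$$
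All returns are zero with probability at least $\frac12$, so $a$ is at most twice the expected number of pulls of $i$ in the round. Summing over rounds, the expected regret is at least
$$\frac\epsilon8\Big(T-\frac{2\,\mathbb E_iN_i}K\Big)\ge\frac{\epsilon T}{16}\ge c\min\{T,\sqrt{DT}\}. \qquad∎$$

## C Auxiliary Lemmas

Points $z_1,\dots,z_d$ are *$\gamma$-shattered* by $\mathcal U$ if there are levels $a_1,\dots,a_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $u\in\mathcal U$ satisfies $\sigma_i(u(z_i)-a_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\gamma)$ be the largest such $d$.

**Lemma 4 (Covering Numbers; Alon et al., 1997).** *There is a universal $c_0\in(0,1]$ with the following property. For $\gamma\in(0,1]$, every $\mathcal U\subset[-1,1]^{\mathcal Y}$ contains a $\gamma$-net in the maximum norm whose log-size is at most*
$$C\big(1+\mathrm{fat}(c_0\gamma)\big)\log^2(2|\mathcal Y|/\gamma).$$

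**Lemma 5 (Martingale Bounds).** *Let $X_k$ be adapted, with conditional means $\bar X_k$, and let $z,\theta>0$.*

*(a) If $X_k\in[0,1]$, each of the following holds for all $R$ with probability at least $1-e^{-z}$:*
$$\sum_{k\le R}X_k\le2\sum_{k\le R}\bar X_k+z,\qquad\sum_{k\le R}\bar X_k\le2\sum_{k\le R}X_k+2z.$$

*(b) If $|X_k|\le\gamma$, then with probability at least $1-2e^{-z}$, for all $R$,*
$$\Big|\sum_{k\le R}(X_k-\bar X_k)\Big|\le z/\theta+\theta\gamma^2R/2.$$

*Proof.* Apply Ville's inequality to the corresponding exponential supermartingales. For (a), use $e^a\le1+2a$ and $e^{-a}\le1-a/2$ on $[0,1]$. For (b), use Hoeffding's lemma. ∎

**Lemma 6 (Exponential Weights; Theorem 2.2 in Cesa-Bianchi and Lugosi, 2006).** *Consider $M$ experts with gains in an interval of length $a$. For every gain sequence and every $R$, exponential weights with rate $\theta$ has regret at most $(\log M)/\theta+\theta a^2R/8$ after $R$ rounds.*
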